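\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\cost}{\operatorname{cost}}

\title{\bf When Does the $\ell_1$ Penalty Find\\ the Minimal Neural Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often fitted with too many hidden units, and an $\ell_1$ penalty is expected to remove the surplus. We determine when it does, and what is estimated when it does not. The regression function is a tanh network with one hidden layer, and the fitted width may grow at any speed. The penalized least squares estimator with $\lambda_n\to0$ recovers the minimal network if and only if $n^{3/4}\lambda_n\to\infty$. This is the first of infinitely many thresholds $n^{-3/4},n^{-7/8},n^{-11/12},\ldots$. At each of them, vanishingly small hidden units add a polynomial of higher degree to the fit. We find the limit distribution at and between all thresholds. As $\lambda_n$ approaches $1/n$ the parametric rate is lost, and we find the estimation error with its exact constant.
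\end{abstract}

\section{Introduction}
A neural network usually has more hidden units than the data require, and a penalty on the weights is relied upon to keep them from doing harm. Shen and Lin (2022) \cite{SL} studied least squares with an $\ell_1$ penalty over a sieve of tanh networks. Their conditions for consistency are upper bounds on the size of the sieve and on the regularization parameter $\lambda_n$, and they use minimal networks to deal with unidentifiability. One of their experiments fits up to twenty hidden units to a regression function that has two. It is natural to ask what becomes of the other units.

Sussmann (1992) \cite{Su} showed that a minimal tanh network is determined by its function up to permutations and sign changes. Fukumizu (1996) \cite{F96} showed that its information matrix is nonsingular. With redundant units the classical asymptotics fail \cite{Ha}. The likelihood ratio can grow like $\log n$ \cite{F03}, and on a compact parameter set its limit is given by the supremum of a squared Gaussian process \cite{R16}.

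The number of units can be selected consistently by an information criterion \cite{R08}. The closest result for a penalty on the weights is due to Ho and Dinh (2021) \cite{HD}, who proved that a two-step adaptive group lasso recovers the minimal network. They assume a fixed width, bounded weights and a first-step penalty much larger than $\log n/\sqrt n$. Their rate involves an unspecified \L ojasiewicz exponent, and they leave open whether the first step alone is enough.

This paper describes the one-step $\ell_1$ estimator with no upper bound on the width or the weights. Suppose that $f_0$ has $r_0$ hidden units and $d$ inputs, and that the noise has variance $\sigma^2$. The minimal network is recovered exactly when $\lambda_n\gg n^{-3/4}$. The table summarizes the other results, with $k$ any odd integer.
\begin{center}\small
\begin{tabular}{lll}
\hline
Regularization parameter & Extra units & $n\|\hat f_n-f_0\|_n^2/\sigma^2$\\
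\hline
$n^{-3/4}\ll\lambda_n\ll n^{-1/2}$ & none & $\chi^2$ with $r_0(d+2)+1$ d.f.\\
$n^{-7/8}\ll\lambda_n\ll n^{-3/4}$ & one & $\chi^2$ with $r_0(d+2)+d+1$ d.f.\\
$n^{\frac1{2k+6}}\ll n\lambda_n\ll n^{\frac1{2k+2}}$ & of order $k^d$ & $\chi^2$ with $r_0(d+2)+\binom{d+k}{d}$ d.f.\\
$1\ll n\lambda_n=n^{o(1)}$ & & $\sim\frac1{d!}\big(\frac{\log n}{2\log(n\lambda_n)}\big)^d$\\
$n\lambda_n\asymp1$ & & $\asymp(\log n)^d$\\
\hline
\end{tabular}
\end{center}

The thresholds have a simple explanation. Units whose weights are all of order $t$ cost $\lambda_nt$, and together they can produce a polynomial of degree $k$ and size $t^{k+1}$. Fitting the noise along that polynomial requires size $n^{-1/2}$ and gains $1/n$. It therefore pays when $n\lambda_n\ll n^{1/(2k+2)}$. Most of the work lies in showing that a network of arbitrary width can do nothing better.

Several ingredients are known. Penalizing the factors of a product gives a bridge penalty on the product \cite{Ho}, and $n^{-3/4}$ is the scaling of Knight and Fu (2000) \cite{KF} for the $\ell_{1/2}$ penalty in linear models. Expansions in small weights are used in \cite{CJ} to study the collapse of a regularized network to zero. Producing polynomials from small units is classical \cite{Mh}, and identifying units by their poles goes back to \cite{Fe}.

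Section 2 contains general inequalities for penalized least squares. Section 3 applies them to tanh networks and proves the three theorems. Section 4 returns to the experiment of \cite{SL}, and Section 5 discusses limitations.

\section{Inequalities for Penalized Least Squares}
Consider the regression model
\[
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n.
\]
The $X_i$ are i.i.d.\ with law $P$ on $\cX=[-B,B]^d$, where $B\ge1$. We assume that $P$ is at least a positive multiple of Lebesgue measure on some cube $\cX_0$. The errors are i.i.d., independent of the design and sub-Gaussian, with mean zero and variance $\sigma^2>0$. Given smooth functions $f_\theta$, let $\hat\theta$ be a measurable minimizer over a set $\Theta_n$ of
\[
\mathbb Q_n(f_\theta)+\lambda_n|\theta|,\qquad \mathbb Q_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,
\]
where $|\cdot|$ is the $\ell_1$ norm and $0<\lambda_n\to0$. Throughout,
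\[
\hat f_n=f_{\hat\theta},\qquad h_\theta=f_\theta-f_0,\qquad h=h_{\hat\theta},\qquad \Lambda=n\lambda_n.
\]

We write $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_*$ for the $L_2(P)$, empirical $L_2$ and $C^d(\cX)$ norms. A function is also viewed as the vector of its values at the design, so that $|v|_2=\sqrt n\|v\|_n$ and $\epsilon\cdot v=n\langle\epsilon,v\rangle_n$. The polynomials of degree at most $k$ form a space $\cP_k$ of dimension $N_k=\binom{d+k}d$. The empirical projection onto it is $\Pi_k$, and $|p|_1$ is the $\ell_1$ norm of the coefficients of $p$. Given the design, $|\Pi_k\epsilon|_2^2$ has mean $\sigma^2\operatorname{rank}\Pi_k$ and variance $O(N_k)$. Constants do not depend on $n$, and ``w.h.p.'' means with probability tending to one.

\begin{lemma}[Basic Inequality]\label{L:basic}
Uniformly in $v\in C^d(\cX)$,
\begin{equation}\label{smooth}
|\langle\epsilon,v\rangle_n|\le O_P(n^{-1/2})\|v\|_*.
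\end{equation}
Uniformly in $\theta\in\Theta_n$, with $v=f_\theta-\hat f_n$,
\begin{equation}\label{basic}
\lambda_n(|\hat\theta|-|\theta|)\le\big(O_P(n^{-1/2})+2\|h\|_n+\|v\|_*\big)\|v\|_*.
\end{equation}
\end{lemma}
\begin{proof}
The Sobolev space $H^d(\cX)$ has a bounded reproducing kernel $\mathcal K$. The functional $\langle\epsilon,\cdot\rangle_n$ on this space has expected squared norm $\sigma^2E\mathcal K(X,X)/n$, which gives (\ref{smooth}). By optimality, the left side of (\ref{basic}) is at most $\mathbb Q_n(f_\theta)-\mathbb Q_n(\hat f_n)=\|v\|_n^2-2\langle\epsilon-h,v\rangle_n$.
\end{proof}

Large weights require a finer bound. Let $D\ge1$ be an integer. Suppose that for each \emph{level} $\ell=1,2,\ldots$ we have at most $2d+1$ polynomial maps $\phi:\mathbb C^d\to\mathbb C^n$ of degree at most $D\ell^2$. Let $\psi:\mathbb R^{p_0}\to\mathbb R^n$ be a polynomial map of degree at most $L$, with $p_0$ fixed. For $U\ge0$, let $Z_U$ consist of all finite sums
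\[
\psi(\xi)+\sum_jc_j\phi_j(\zeta_j),\qquad c_j\in\mathbb C,\quad \sum_j\sqrt{\ell_j}\le U,
\]
where $\ell_j$ is the level of $\phi_j$. Put
\[
H(U)=U\log(e+D^d/U)+\log(L+2),
\]
an increasing function whose first term is zero at $U=0$.

\begin{lemma}[Multiplier Process]\label{L:mult}
Suppose that these maps and a real $n\times n$ matrix $A$ depend only on the design. Uniformly in $U\ge0$ and $z\in Z_U$,
\[
|\epsilon\cdot Az|\le\big(C\sqrt{H(U)}+O_P(1)\big)|Az|_2,
\]
where $C$ depends only on $d$, $p_0$ and the error distribution.
\end{lemma}
\begin{proof}
Following an idea of Barvinok \cite{Ba}, we bound the dimension of the span of $\{z^{\otimes m}:z\in Z_U\}$. First let $U$ be an integer.

The polynomial $\phi(\zeta)^{\otimes a}$ has at most $(D\ell^2a+1)^d$ tensor coefficients. By the multinomial expansion, $z^{\otimes m}$ is a linear combination of symmetrized products of such coefficients and one coefficient of $\psi(\xi)^{\otimes a_0}$. A product is specified by a \emph{multiset} of triples $(\phi,a,\text{coefficient})$ with $a\ge1$, $\sum a\le m$ and $\sum\sqrt\ell\le U$, together with one of at most $(Lm+1)^{p_0}$ choices for the last factor.

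For $U\ge1$, give a triple the weight $ye^{-a/4-\sqrt\ell}\le1/2$, where $y=U/(U+D^d)$. These weights sum to at most $CyD^d\le CU$. Give a multiset the product of its weights. All multisets together have weight $\prod(1-\text{weight})^{-1}\le e^{2CU}$, while an admissible one has weight at least $y^Ue^{-m/4-U}$. For $U=0$ only the empty multiset occurs. The logarithm of the dimension is thus at most
\[
m/4+CU\log(e+D^d/U)+p_0\log(Lm+1).
\]
This is at most $m$ for $m=\lceil C'H(U)\rceil$ with $C'$ large.

The same dimension bound holds for the unit vectors $z'=Az/|Az|_2$. Choose among them $z_1',\ldots,z_q'$, $q\le e^m$, whose $m$th tensor powers form a basis of the span with absolute determinant at least half the supremum. By Cramer's rule every $z'^{\otimes m}$ has coordinates of modulus at most $2$ in this basis. Therefore
\[
|\epsilon\cdot z'|\le(2q)^{1/m}\max_{j\le q}|\epsilon\cdot z_j'|\le C\sqrt{m+U+\tau}
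\]
for all $z'$, with probability at least $1-4e^{-U-\tau}$. Now take a union bound over integers $U$. For other $U$, note that $Z_U=Z_0$ if $U<1$ and $H(\lceil U\rceil)\le2H(U)$ if $U\ge1$.
\end{proof}

\section{Neural networks}
From now on,
\[
f_\theta(x)=\alpha_0+\sum_{j=1}^r\alpha_j\tanh(w_j^Tx+b_j),\qquad\gamma_j=(w_j,b_j).
\]
As in \cite{SL}, the sieve $\Theta_n$ is given by $r=r_n$, $\sum_{j\ge0}|\alpha_j|\le V_n$ and $\max_j|\gamma_j|\le M_n$. We assume only that $r_n,V_n,M_n\to\infty$, and we allow $V_n=M_n=\infty$.

The regression function $f_0=f_{\theta_0}$ is a minimal network with $r_0$ units. Thus its $\alpha_j$ and $w_j$ are nonzero for $j\ge1$, and its $\gamma_j$ are distinct up to sign. Given $\theta$, we pad with zero units as needed, then permute units and change their signs to bring $\theta$ as close as possible to $\theta_0$ in $\ell_1$. We write
\[
f_\theta=f_{\theta_0+\Delta}+g_\omega,\qquad\rho=|\omega|,
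\]
where $\omega$ lists the \emph{extra units} and $g_\omega$ is their sum. The Taylor polynomial of $g_\omega$ of degree $k$ at $x=0$ is denoted by $g_\omega^{(k)}$.

\begin{mydef}
The estimator recovers the minimal network if $\hat\Delta\to0$ in probability and $\hat\omega=0$ w.h.p.
\end{mydef}

\subsection{Stability of the minimal network}
Proposition 1 of \cite{SL} asserts that $|\theta|$ is determined by $f_\theta$. This fails for nonminimal networks, since one can add a unit and its negative. What is true is that the minimal network is the cheapest representation. A fixed-width version for the group lasso appears in \cite{HD}. We need a stable version that is uniform in the width.

Let $\dot f\Delta$ be the derivative of $f_\theta$ at $\theta_0$ in the direction $\Delta$. Let $T$ be the span of the $r_0(d+2)$ partial derivatives other than that in $\alpha_0$, and put $E_k=T+\cP_k$.

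\begin{lemma}\label{L:stable}
\begin{enumerate}
\item[(i)] The sum defining $E_k$ is direct, and $\dim E_k=r_0(d+2)+N_k$.
\item[(ii)] If a sequence of networks of arbitrary widths satisfies $\limsup|\theta|\le|\theta_0|$ and $\|h_\theta\|\to0$, then $|\Delta|+\rho\to0$.
\item[(iii)] Let $k=0$ and $k'=2$, or let $k$ be odd and $k'=k+3$. Put $u_\theta=\dot f\Delta+g_\omega^{(k)}\in E_k$. There is $\delta>0$ such that w.h.p., for all $\theta$ with $|\Delta|+\rho\le\delta$,
\begin{gather}
\|h_\theta-u_\theta\|_*\le C(\|h_\theta\|_n^2+\rho^{k'}),\qquad
\|h_\theta\|_*+\|u_\theta\|_*\le C(\|h_\theta\|_n+\rho^{k'}),\label{local}\\
|\Delta|\le C(\|h_\theta\|_n+\rho^2),\qquad
|\theta|-|\theta_0|\ge\rho/2-C\|h_\theta\|_n.\label{rigid}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Take finitely many units, or a sequence with $\gamma_j\to0$, such that $w_j\ne0$ and the $\gamma_j$ are distinct up to sign. On almost every line $x_0+tv$ through the interior of $\cX_0$ they become $\pm\tanh(a_jt+b_j')$, with distinct pairs $(a_j,b_j')$ and $a_j>0$. If $a_j$ is largest, the pole $(\ii\pi/2-b_j')/a_j$ belongs to no other unit.

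(i) Suppose that $\sum_j[\beta_j\tanh(w_j^Tx+b_j)+L_j(x)\operatorname{sech}^2(w_j^Tx+b_j)]$ equals a polynomial on $\cX_0$, where the $L_j$ are real affine functions. Apply the observation to the terms with $(\beta_j,L_j)\ne0$. A nonzero real affine function of $t$ has no nonreal zero. The sum therefore has a double pole if the selected $L_j$ is nonzero, and a simple pole otherwise. Hence there are no such terms.

(ii) Order the units so that $|\alpha_j|+|\gamma_j|$ decreases, and hence is at most $C/j$. Along a subsequence each coordinate converges, to a limit $\theta_\infty$ with $|\theta_\infty|\le|\theta_0|$. The $j$th term of the network is at most $C/j^2$ on $\cX$. By dominated convergence, $f_{\theta_\infty}=f_0$ on $\cX_0$.

In $f_{\theta_\infty}-f_0$, collect the terms whose $\gamma_j$ agree up to sign. The series is meromorphic on lines, so the observation shows that all nonconstant terms cancel. Thus the signed outer weights of the copies of each true unit sum to its true outer weight. Also, $\alpha_0+\sum_{w_j=0}\alpha_j\tanh b_j$ is the true intercept. The triangle inequality gives $|\theta_\infty|\ge|\theta_0|$, strictly if there is a repeated or additional nonzero unit. Hence $\theta_\infty=\theta_0$ up to symmetry. Coordinatewise convergence together with convergence of the norms implies convergence in $\ell_1$.

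(iii) For odd $k$, the Taylor remainder of $\tanh z$ after degree $k$ is $O(z^{k+2})$. For $k=0$ it is $O(z)$. Cauchy's estimates on the polydisc of radius $2B$ give
\begin{equation}\label{taylor}
\|g_\omega-g_\omega^{(k)}\|_*\le C\rho^{k'},\qquad |g_\omega(0)|\le\rho^2.
\end{equation}
So $\|h_\theta-u_\theta\|_*\le C(|\Delta'|^2+\rho^{k'})$, where $\Delta'$ omits the intercept. By (i) and the law of large numbers, w.h.p.
\[
|\Delta'|+\|u_\theta\|_*\le C\|u_\theta\|_n\le C(\|h_\theta\|_n+|\Delta'|^2+\rho^{k'}).
\]
Absorbing $|\Delta'|^2$ proves (\ref{local}). The case $k=0$ gives the bound on $|\Delta|$, and $|\theta|-|\theta_0|\ge\rho-|\Delta|$ completes (\ref{rigid}).
\end{proof}

Networks with $|\theta|\le C$ are uniformly bounded and uniformly Lipschitz, so $\|h_\theta\|_n-\|h_\theta\|\to0$ uniformly over them, in probability. Part (ii) therefore applies in probability to random sequences with $\|h_\theta\|_n\to0$.

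\subsection{The cost of a polynomial}
With $y_i=(i-\frac12)\pi$, recall that
\begin{equation}\label{pf}
\tanh z=\sum_{i\ge1}\frac{2z}{z^2+y_i^2}.
\end{equation}
Hence its Taylor coefficients $c_s$ satisfy $|c_s|=2\sum_iy_i^{-s-1}\ge2^{-s}$ for odd $s$.

\begin{lemma}\label{L:poly}
Let $K\le L$ with $K$ odd, let $0<t\le1/(2Bd)$, and let $p\in\cP_K$ with $p(0)=0$. There is $\omega$ with $(L+1)^d$ units such that $g_\omega^{(L)}=p$ and
\[
|\gamma_j|\le(d+1)t,\qquad\sum_j|\alpha_j|\le C^Lt^{-K}|p|_1,\qquad
\|g_\omega-p\|_\infty\le C(Bdt)^{L+1}\sum_j|\alpha_j|.
\]
The constant $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Put $a_s(b)=\tanh^{(s)}(b)/s!$. Since $\tanh$ is bounded on $|\operatorname{Im}z|\le1$, we have $|a_s(b)|\le C$ for real $b$. Also $a_s'=(s+1)a_{s+1}$. Take $b=c^Lt$ with $c>0$ small. For $1\le s\le K$, Taylor's formula gives $|a_s(b)|\ge2^{-s-1}$ if $s$ is odd and $|a_s(b)|\ge2^{-s-2}b$ if $s$ is even. In both cases $t^s|a_s(b)|\ge C^{-L}t^K$.

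Use the units $\alpha_v\tanh(tv^Tx+b)$ with $v\in\{0,1/L,\ldots,1\}^d$. The coefficient of $x^\beta$ in their sum is
\[
t^{|\beta|}a_{|\beta|}(b)\frac{|\beta|!}{\beta!}\,\mu_\beta,\qquad \mu_\beta=\sum_v\alpha_vv^\beta.
\]
The moments $\mu_\beta$, $\beta\in\{0,\ldots,L\}^d$, can be prescribed freely. Moreover $\sum|\alpha_v|\le C^L\max|\mu_\beta|$, because each Lagrange polynomial of the grid has coefficient norm at most $(4e)^{Ld}$. Choose the moments to match $p$ for $1\le|\beta|\le K$, and set the others to zero. The last bound follows by summing the Taylor series beyond degree $L$.
\end{proof}

Fix an odd $k$. For $p\in\cP_k$ with $p(0)=0$, define
\[
\cost_k(p)=\inf\{|\omega|:g_\omega^{(k)}-g_\omega(0)=p\}.
\]
If $\omega$ has more than $N_k$ units, their Taylor polynomials are linearly dependent. We can then move the outer weights, keeping $g_\omega^{(k)}$ fixed and not increasing $\sum|\alpha_j|$, until one vanishes, and delete that unit. Call this \emph{pruning at degree $k$}. By pruning and compactness, the infimum is attained with at most $N_k$ units.

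For odd $s$, let $[g]_s$ consist of the nonconstant Taylor terms of $g$ of degrees $s-1$ and $s$. For $q\in\cP_k$ with $q(0)=0$, set
\begin{gather*}
\Phi_s(\omega)=c_s\sum_j\alpha_j[(w_j^Tx+b_j)^s]_s,\\
\Omega_k(q)=\inf\{|\omega|:\Phi_s(\omega)=[q]_s\text{ for all odd }s\le k\}.
\end{gather*}
For example, $\Omega_1(q)=2|q|_1^{1/2}$. Indeed $|\sum\alpha_jw_j|\le|\omega|^2/4$, and a single unit can attain equality.

\begin{lemma}\label{L:cost}
The function $\Omega_k$ is finite and continuous. As $t\to0$,
\[
t^{-1}\cost_k(t^{k+1}p)\to\Omega_k([p]_k)
\]
uniformly for $p$ in bounded sets.
\end{lemma}
\begin{proof}
For one unit with $\alpha=1$, the coefficients of $\sum_s\Phi_s$ are nonzero multiples of distinct monomials in $(w,b)$. Finitely many units therefore span all $q$, so $\Omega_k$ is bounded on bounded sets. It is even and subadditive, and $\Omega_k(t^{s+1}q)=t\Omega_k(q)$ when $q=[q]_s$. Hence
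\[
\Omega_k(q)\le C\sum_s|[q]_s|_1^{1/(s+1)},
\]
which implies continuity. For small $q$ the same bound holds for $\cost_k(q)$, by subadditivity and Lemma \ref{L:poly} with $K=s$, $L=k$ and $t=|[q]_s|_1^{1/(s+1)}$.

Uniformly for bounded $|\omega|$,
\begin{equation}\label{scale}
[g_{t\omega}]_s=t^{s+1}\Phi_s(\omega)+O(t^{s+3}).
\end{equation}
Let $\omega$ attain $\Omega_k([p]_k)$ to within $t$. Then $[t^{k+1}p-g_{t\omega}]_s=O(t^{s+3})$ for all odd $s\le k$, and correcting these errors costs $o(t)$. This proves the upper bound. Conversely, let $t\omega$ attain $\cost_k(t^{k+1}p)$. Then $|\omega|$ is bounded, and (\ref{scale}) gives $|\omega|\ge\Omega_k([p]_k+O(t^2))$. Continuity finishes the proof.
\end{proof}

\subsection{Rates without restriction on the width}
We split each unit into its nearby poles and a part that is almost a polynomial. The number of these poles is controlled by the penalty.

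\begin{lemma}\label{L:global}
Fix $R_0,\eta\in(0,1]$ and let $D=\lceil C_0\log n\rceil$, with $C_0=C_0(R_0)$ large. Let $R\in[R_0,n]$ and $K\le D$ be nonrandom, and let $\psi$ be as in Lemma \ref{L:mult}. These may depend on $n$. Consider networks of any width with
\[
|\theta|\le n^2,\qquad|\theta|(1+R)^{-K}\le n^{-1/2-\eta}.
\]
Uniformly over these networks and over $\xi$, the vector $v=f_\theta+\psi(\xi)$ satisfies
\[
|\epsilon\cdot v|\le(|v|_2+1)\big(|\Pi_K\epsilon|_2+C\sqrt{H(U)}+O_P(1)\big),\qquad U=4B(R+\sqrt R)|\theta|.
\]
The constant $C$ does not depend on $R_0$.
\end{lemma}
\begin{proof}
Consider a unit with $s=B|\gamma|>0$, so that $|w^Tx+b|\le s$ on $\cX$. Put $I=\lfloor Rs\rfloor$, and let $F$ be the part of (\ref{pf}) with $i>I$. On the strip $|\operatorname{Im}z|\le Rs$ we have $|\operatorname{Im}z|\le2y_{I+1}/\pi$, and so
\[
|F(z)|\le\sum_{i>I}\frac{2(|\operatorname{Re}z|+y_{I+1})}{(\operatorname{Re}z)^2+y_i^2/2}\le C.
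\]
Bernstein's theorem \cite[Theorem 8.2]{Tr} says that a function analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$ is within $2C\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$ on $[-1,1]$. Hence $F$ is within $2CR_0^{-1}(1+R)^{-m}$ of such a polynomial on $[-s,s]$. We use this for $m=K$ and $m=D$.

The remaining terms are $1/(w^Tx+a)$ with $a=b\pm\ii y_i$ and $i\le I$. Each has modulus at most one. Give it the level $\ell=\lceil s/i\rceil$. The square roots of these levels sum to at most $2(I+2\sqrt{sI})\le4(R+\sqrt R)s$. There are two cases.
\begin{itemize}
\item[] Case 1. $|a|\ge2B|w|$. Put $\zeta=w/a$. The term equals $a^{-1}\sum_{m<D}(-\zeta^Tx)^m$ with relative error at most $2^{-D}$.
\item[] Case 2. $|a|<2B|w|$. Let $w_*$ be a coordinate of $w$ of largest modulus, and put $u=(w^Tx+a)/w_*$. One coefficient of $u$ is $1$, and the others form a vector $\zeta\in\mathbb C^d$. We have $|u|\le B':=3Bd$ and $|\operatorname{Im}u|\ge i/s\ge1/\ell$. Take $u_0=\pm\ii B'^2\ell$, with the sign of $\operatorname{Im}u$. Then $|1-u/u_0|^2\le1-(B'\ell)^{-2}$. So $1/u$ equals $u_0^{-1}\sum_{m<D\ell^2}(1-u/u_0)^m$ with relative error at most $e^{-D/(2B'^2)}$.
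\end{itemize}
This gives $2d+1$ polynomial maps of $\zeta$ at each level. For large $C_0$ the errors above, and that of the degree $D$ approximation of $F$, are at most $n^{-10}$. Summing over units,
\[
v=z+p+p'+v',\qquad z\in Z_U,\quad p\in\cP_K,\quad p'\in\cP_D,
\]
with $|p'|_2=O(n^{-\eta})$ and $|v'|_2=O(n^{-4})$.

Let $A=\mathrm{Id}-\Pi_K$. Then $|Az|_2\le|v|_2+1$ for large $n$, and
\[
|\epsilon\cdot v|\le|\Pi_K\epsilon|_2|v|_2+|\epsilon\cdot Az|+|\Pi_D\epsilon|_2|p'|_2+|\epsilon|_2|v'|_2.
\]
The last two terms are $o_P(1)$, and Lemma \ref{L:mult} bounds the second.
\end{proof}

The estimator minimizes
\[
\Gamma_n(\theta)=|h_\theta|_2^2-2\epsilon\cdot h_\theta+\Lambda(|\theta|-|\theta_0|),
\]
and $\Gamma_n(\hat\theta)\le\Gamma_n(\theta_0)=0$ for large $n$.

\begin{prop}\label{P:rate}
(i) If $\liminf\Lambda>0$, then w.h.p.
\[
|\hat\theta|-|\theta_0|\le\frac{C\log^dn}{\Lambda},\qquad|h|_2^2\le C(\Lambda+\log^dn),\qquad|\epsilon\cdot h|\le C(|h|_2+1)\log^{d/2}n.
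\]
(ii) If $\Lambda\ge n^\delta$ for some $\delta>0$ and all large $n$, then $|\hat\Delta|+\hat\rho=o_P(1)$ and
\[
\|h\|_n=O_P(n^{-1/2}+\lambda_n),\qquad\hat\rho=O_P(\Lambda^{-1}+\lambda_n).
\]
\end{prop}
\begin{proof}
(i) The function $h$ is a network of norm at most $|\hat\theta|+|\theta_0|\le2|\theta_0|+|\epsilon|_2^2/\Lambda=O_P(n)$. Apply Lemma \ref{L:global} with $R=R_0$, $K=D$ and $\psi=0$. Since $H(U)\le U+D^d+1$, w.h.p.
\[
|\epsilon\cdot h|\le(|h|_2+1)W,\qquad W^2\le C_1\sqrt{R_0}\,(|\hat\theta|+|\theta_0|)+C\log^dn,
\]
where $C_1$ does not depend on $R_0$. Fix $R_0$ so that $c'=3C_1\sqrt{R_0}\le\Lambda/2$ for large $n$. From $\Gamma_n(\hat\theta)\le0$ and $2(|h|_2+1)W\le\frac12|h|_2^2+3W^2+1$ we obtain
\[
\tfrac12|h|_2^2+(\Lambda-c')(|\hat\theta|-|\theta_0|)\le C\log^dn.
\]
All three bounds follow.

(ii) Part (i) and Lemma \ref{L:stable}(ii) give $|\hat\Delta|+\hat\rho=o_P(1)$. For any fixed odd $k$, (\ref{smooth}), (\ref{local}), (\ref{rigid}) and $\Gamma_n(\hat\theta)\le0$ yield
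\[
\|h\|_n^2+\lambda_n\hat\rho/2\le O_P(n^{-1/2}+\lambda_n)\|h\|_n+O_P(n^{-1/2})\hat\rho^{k+3}.
\]
It suffices to show that the last term is $o_P(1)\lambda_n\hat\rho$. This is clear for those $n$ with $\lambda_n\ge n^{-1/2}$. For the others, (i) and (\ref{rigid}) give $\hat\rho\le C(n^{-\delta}\log^dn+n^{-1/4})$ w.h.p., and a large $k$ makes $\hat\rho^{k+2}\le n^{-1/2}$.
\end{proof}

\subsection{Recovery of the minimal network}
Let $G_k$ be the centered Gaussian element of $E_k$ with $\operatorname{Var}\langle G_k,u\rangle=\sigma^2\|u\|^2$ for $u\in E_k$. Define $G_{k,n}\in E_k$ by $\langle G_{k,n},u\rangle=\sqrt n\langle\epsilon,u\rangle_n$. By the central limit theorem, $G_{k,n}\Rightarrow G_k$.

Suppose that a random $\theta$ satisfies $\Lambda|\Delta|=o_P(1)$ and $\|\sqrt nh_\theta-u\|_*=o_P(1)$ for a tight sequence $u\in E_k$. Then (\ref{smooth}) gives
\begin{equation}\label{quad}
\Gamma_n(\theta)=\|u-G_{k,n}\|^2-\|G_{k,n}\|^2+\Lambda\rho+o_P(1).
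\end{equation}
For odd $k$, put
\[
t_k=n^{-1/(2k+2)}.
\]
Each $u\in E_k$ is uniquely $\dot f\Delta_u+p_u$ with $p_u\in\cP_k$ and $p_u(0)=0$. Write $\bar\Omega_k(u)=\Omega_k([p_u]_k)$.

Given a tight sequence $u$, take $\omega$ attaining $\cost_k(p_u/\sqrt n)$ with at most $N_k$ units. Take $\Delta=\Delta_u/\sqrt n$, with the intercept lowered by $g_\omega(0)$. This network lies in $\Theta_n$ w.h.p. By Lemma \ref{L:cost} and (\ref{taylor}), it has $\rho=t_k(\bar\Omega_k(u)+o_P(1))$, while $|\Delta|$ and $\|\sqrt nh_\theta-u\|_*$ are $O_P(t_k^2)$. Consequently, if $\Lambda t_k\to c<\infty$,
\begin{equation}\label{comp}
\Gamma_n(\hat\theta)\le\|u-G_{k,n}\|^2-\|G_{k,n}\|^2+c\,\bar\Omega_k(u)+o_P(1).
\end{equation}

\begin{thm}\label{T:recover}
The estimator recovers the minimal network if and only if $n^{3/4}\lambda_n\to\infty$. In that case $|\hat\Delta|=O_P(n^{-1/2}+\lambda_n)$. If also $\sqrt n\lambda_n\to0$, then $\sqrt n(\hat f_n-f_0)\Rightarrow G_0$ in $C(\cX)$ and
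\[
\sqrt n\,\hat\Delta\Rightarrow N(0,\sigma^2\mathcal I^{-1}),\qquad\mathcal I=E\big[\nabla_\theta f_{\theta_0}(X)\nabla_\theta f_{\theta_0}(X)^T\big].
\]
\end{thm}
\begin{proof}
Suppose that $n^{3/4}\lambda_n\to\infty$. Deleting all extra units changes the network by at most $C\hat\rho^2$ in $\|\cdot\|_*$. By (\ref{basic}) and Proposition \ref{P:rate},
\[
\lambda_n\hat\rho\le O_P(n^{-1/2}+\lambda_n)\hat\rho^2+C\hat\rho^4.
\]
Since $\hat\rho=O_P(\Lambda^{-1}+\lambda_n)$, the right side is at most
\[
\lambda_n\hat\rho\cdot O_P\big((n^{3/4}\lambda_n)^{-2}+(n^{3/4}\lambda_n)^{-4}+o(1)\big).
\]
Hence $\hat\rho=0$ w.h.p., and (\ref{rigid}) gives the rate.

If also $\sqrt n\lambda_n\to0$, apply (\ref{quad}) with $k=0$, both to $\hat\theta$ and to the network with $\omega=0$ and $\sqrt n\dot f\Delta=G_{0,n}$. Comparison gives $\sqrt n\dot f\hat\Delta=G_{0,n}+o_P(1)$, which proves both limits.

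Conversely, suppose that recovery holds and that $n^{3/4}\lambda_n=\Lambda t_1\to c<\infty$ along a subsequence. Lemma \ref{L:stable}(iii) applies with $k=0$ and $\rho=0$. Together with (\ref{smooth}) and $\Gamma_n(\hat\theta)\le0$, it gives $\|h\|_n+|\hat\Delta|=O_P(n^{-1/2})$. By (\ref{quad}), $\Gamma_n(\hat\theta)\ge-\|G_{0,n}\|^2+o_P(1)$. Compare this with (\ref{comp}) for $u=G_{1,n}$ and pass to the limit:
\[
\|G_1\|^2-\|G_0\|^2\le C\|G_1\|^{1/2}\quad\text{almost surely}.
\]
Here $G_0$ is the projection of $G_1$ onto the proper subspace $E_0$ of $E_1$. The inequality fails on a nonempty open subset of $E_1$, a contradiction.
\end{proof}

Thus for $n^{-3/4}\ll\lambda_n\ll n^{-1/2}$, one $\ell_1$ penalty both finds the width and gives the classical limit distribution for known width.

\subsection{Limit distributions below the threshold}
\begin{thm}\label{T:limit}
Let $k$ be odd, and suppose that
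\[
n^{1-\frac1{2k+6}}\lambda_n\to\infty,\qquad n^{1-\frac1{2k+2}}\lambda_n\to c\in[0,\infty).
\]
\begin{enumerate}
\item[(i)] The minimizer $u^*$ of $\|u-G_k\|^2+c\,\bar\Omega_k(u)$ over $E_k$ is almost surely unique, and
\[
\big(\sqrt n(\hat f_n-f_0),\ n^{\frac1{2k+2}}\hat\rho\big)\Rightarrow\big(u^*,\bar\Omega_k(u^*)\big)\quad\text{in }C(\cX)\times\mathbb R.
\]
\item[(ii)] If $c=0$, then each of $n\|\hat f_n-f_0\|_n^2$, $n\|\hat f_n-f_0\|^2$ and $n[\mathbb Q_n(f_0)-\mathbb Q_n(\hat f_n)]$ converges in distribution to $\sigma^2\chi^2_{r_0(d+2)+N_k}$.
\item[(iii)] If $c=0$, then w.h.p.\ the number of nonzero extra units lies between $N_{(k-1)/2}$ and $N_{2k-1}$. For $k=1$ it is exactly one.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Proposition \ref{P:rate} gives $\|h\|_n=O_P(n^{-1/2})$ and $\hat\rho=O_P(\Lambda^{-1})$. The first hypothesis says that $\sqrt n\Lambda^{-k-3}\to0$. By (\ref{local}), $\hat u=\sqrt n\,u_{\hat\theta}$ is tight and $\|\sqrt nh-\hat u\|_*=o_P(1)$. By (\ref{rigid}), $\Lambda|\hat\Delta|=o_P(1)$.

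We next show that the extra units are nearly as cheap as possible. Note that $g^{(k)}_{\hat\omega}-g_{\hat\omega}(0)=p_{\hat u}/\sqrt n$. Replace $\hat\omega$ by $\omega'$ attaining $\cost_k(p_{\hat u}/\sqrt n)\le\hat\rho$ with at most $N_k$ units. Add $g_{\hat\omega}(0)-g_{\omega'}(0)$ to the intercept. By (\ref{basic}) and (\ref{taylor}),
\[
\lambda_n(\hat\rho-|\omega'|-2\hat\rho^2)\le O_P(n^{-1/2})\hat\rho^{k+3}\le O_P(\sqrt n\Lambda^{-k-3})\,\lambda_n\hat\rho.
\]
Hence $\hat\rho=(1+o_P(1))|\omega'|$, and Lemma \ref{L:cost} gives
\begin{equation}\label{size}
\hat\rho/t_k=\bar\Omega_k(\hat u)+o_P(1).
\end{equation}

Put $\Psi(u,g)=\|u-g\|^2+c\,\bar\Omega_k(u)$. By (\ref{quad}), (\ref{comp}) and (\ref{size}),
\[
\Psi(\hat u,G_{k,n})\le\min_u\Psi(u,G_{k,n})+o_P(1).
\]
The function $g\mapsto\|g\|^2-\min_u\Psi(u,g)$ is finite and is a supremum of affine functions. Twice any minimizer is a subgradient of it. A finite convex function is continuous and almost everywhere differentiable, so the minimizer is unique for almost every $g$. Every subsequential limit of $(\hat u,G_{k,n})$ is therefore $(u^*,G_k)$.

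(ii) If $c=0$, the last display gives $\hat u=G_{k,n}+o_P(1)$. All three statistics equal $\|G_{k,n}\|^2+o_P(1)$.

(iii) \emph{Upper bound.} A nonzero extra unit has $\alpha_j\ne0$, since otherwise deleting it lowers the criterion. Shrinking $\alpha_j$ by an amount tending to zero in (\ref{basic}) gives $\lambda_n\le O_P(n^{-1/2})|\gamma_j|$, uniformly over these units. If there are more than $N_{2k-1}$ of them, prune at degree $2k-1$. This lowers $|\hat\theta|$ by at least $\min_j|\gamma_j|$. By (\ref{taylor}) and (\ref{size}), it changes the network by at most $C\hat\rho^{2k+2}=O_P(1/n)$ in $\|\cdot\|_*$. Then (\ref{basic}) gives $\lambda_n\min_j|\gamma_j|\le O_P(n^{-3/2})$. The two inequalities imply $\Lambda^2\le O_P(1)$, which has probability tending to zero.

\emph{Lower bound.} We use a form of Sylvester's catalecticant bound \cite{IK}. Let $\mu_\beta=\sum_j\alpha_jw_j^\beta$ be the moments of the rescaled units $\hat\omega/t_k$. They are tight by (\ref{size}). By (\ref{scale}), those of odd order less than $k$ tend to zero, and those of order $k$ have a nondegenerate joint Gaussian limit.

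Form the matrix $(\mu_{\beta+\beta'})$, with $|\beta|\le k$ even and $|\beta'|\le k$ odd. Its rank is at most the number of nonzero extra units. Every subsequential limit is block triangular, with diagonal blocks indexed by $(|\beta|,|\beta'|)=(i,k-i)$ for even $i$.

Each diagonal block has full rank for almost every choice of the moments of order $k$. It suffices to give one example. Let $m=\min(i,k-i)$. Take a set of points with first coordinate $1$ on which forms of degree $m$ interpolate uniquely, and give each point weight one. Forms of degree $k-m$ also interpolate on this set. Up to transposition, the block is then an invertible matrix times a matrix of full row rank.

As $i$ varies, $m$ takes each value $0,\ldots,(k-1)/2$ once. The limiting rank is thus almost surely at least $\sum_m\binom{d+m-1}{m}=N_{(k-1)/2}$. Matrices of at least this rank form an open set, so the bound holds w.h.p.

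\emph{The case $k=1$.} By (\ref{size}), the formula for $\Omega_1$ and the nondegenerate limit of $p_{\hat u}$,
\[
\sum_j|\alpha_j||\gamma_j|\ge|p_{\hat u}|_1/\sqrt n=(1/4-o_P(1))\hat\rho^2.
\]
Since $|\alpha_j||\gamma_j|\le(|\alpha_j|+|\gamma_j|)^2/4$, one extra unit, say the first, has $|\alpha_1|=(1/2+o_P(1))\hat\rho$. The others have total norm $\rho'=o_P(\hat\rho)$. Delete them and add $\sum_{j>1}\alpha_j\gamma_j/\alpha_1$ to $\gamma_1$. This lowers the norm by at least $(1-o_P(1))\rho'$. It preserves $\sum\alpha_j\gamma_j$, so it changes the network by at most $C\hat\rho^3\rho'$ in $\|\cdot\|_*$. Now (\ref{basic}) gives $\lambda_n\rho'\le O_P(n^{-5/4})\rho'$, and $\rho'=0$ w.h.p.
\end{proof}

\subsection{Regularization parameters near $1/n$}
The thresholds accumulate at $1/n$, where the degree of the added polynomial diverges.

\begin{thm}\label{T:end}
Suppose that $r_n/\log^dn\to\infty$.
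\begin{enumerate}
\item[(i)] If $n\lambda_n\to\infty$ and $\log(n\lambda_n)=o(\log n)$, then
\[
\|\hat f_n-f_0\|_n^2=(1+o_P(1))\,\frac{\sigma^2}{n\,d!}\left(\frac{\log n}{2\log(n\lambda_n)}\right)^d.
\]
\item[(ii)] If $n\lambda_n\asymp1$, then w.h.p.\ $C^{-1}\log^dn\le n\|\hat f_n-f_0\|_n^2\le C\log^dn$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $\eta\in(0,1/4)$. We first construct a competitor. Let $t=t(n)$ be at most a small constant depending on $\eta$, with $\log(1/t)=o(\log n)$. Let $K$ be the largest odd integer not exceeding $(1-\eta)\log n/(2\log(1/t))$.

Divide $\cX_0$ into $O(K^{2d})$ equal cubes with sides a small multiple of $K^{-2}$. W.h.p.\ each contains at least $nK^{-2d}/C$ design points. By Markov's inequality for derivatives of polynomials, every $p\in\cP_K$ has $|p(x)|\ge\frac12\sup_{\cX_0}|p|$ throughout one of these cubes. Lagrange interpolation gives $|p|_1\le C^K\sup_{\cX_0}|p|$. Thus, after enlarging $C$, $|p|_1\le C^K\|p\|_n$ for all $p\in\cP_K$. In particular $\Pi_K$ has rank $N_K$, and $p=\Pi_K\epsilon$ satisfies
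\[
|p|_2^2=(\sigma^2+o_P(1))K^d/d!,\qquad|p|_1\le C^Kn^{-1/2}\quad\text{w.h.p.}
\]

Add $p(0)$ to the intercept of $\theta_0$, and append the units of Lemma \ref{L:poly} for $p-p(0)$, with $L=4K$. Their outer weights sum to at most $C^Kn^{-\eta/2}\le n^{-\eta/4}$. The approximation error is $o(1/n)$, because $t^{4K}=n^{-2(1-\eta)+o(1)}$. This network lies in $\Theta_n$, and $\Lambda=n^{o(1)}$. Hence
\begin{equation}\label{gain}
\Gamma_n(\hat\theta)\le-(\sigma^2-C\Lambda t-o_P(1))K^d/d!,
\end{equation}
with $C$ independent of $t$.

For (ii), take $t$ to be a small constant. Then (\ref{gain}) gives $\epsilon\cdot h\ge C^{-1}\log^dn$ w.h.p., and both bounds follow from Proposition \ref{P:rate}(i).

For (i), put
\[
\kappa=\frac{\log n}{2\log\Lambda},\qquad\nu=\frac{\kappa^d}{d!},\qquad S=\Lambda(|\hat\theta|-|\theta_0|)_+.
\]
Proposition \ref{P:rate}(i) gives $\|h\|_n\le n^{-1/2+o(1)}$ w.h.p. On the event $|\hat\theta|\le|\theta_0|$, Lemma \ref{L:stable} therefore gives $\Lambda(|\hat\theta|-|\theta_0|)\ge-o_P(1)$. Taking $t=1/(\Lambda\log\Lambda)$ in (\ref{gain}), we obtain
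\begin{equation}\label{gain2}
|h|_2^2-2\epsilon\cdot h+S\le-\big(\sigma^2(1-\eta)^d-o_P(1)\big)\nu.
\end{equation}

Now apply Lemma \ref{L:global} with $R=\Lambda^{1-\eta}$ and degree $K'=\lceil(1+4\eta)\kappa\rceil$. Since $R^{-K'}\le n^{-1/2-\eta}$ and $|\hat\theta|\le C\log^dn$ w.h.p., its hypotheses hold with $\eta/2$ in place of $\eta$. By passing to subsequences, it suffices to consider two cases.
\begin{itemize}
\item[] Case 1. $\Lambda\le(\log n)^{d(1+\eta/2)}$. Then $\Lambda^{1-\eta/2}\le\nu$ for large $n$. Apply the lemma to the network $h$ with $\psi=0$. This gives $U\le CR(S/\Lambda+2|\theta_0|)\le C\Lambda^{-\eta/2}(S+\nu)$.
\item[] Case 2. $\Lambda>(\log n)^{d(1+\eta/2)}$. Proposition \ref{P:rate}(i) and Lemma \ref{L:stable} give $|\hat\Delta|+\hat\rho\le C\Lambda^{-\eta/3}$ and $\Lambda\hat\rho\le2S+1$ w.h.p. The function $f_{\theta_0+\Delta}-f_0$ is analytic and bounded for $\Delta$ in a fixed complex neighborhood of zero, uniformly on $\cX$. Its Taylor polynomial $\psi(\Delta)$ of degree $L=\lceil20\kappa/\eta\rceil$ thus has error $o(n^{-2})$ at $\hat\Delta$. Apply the lemma to $g_{\hat\omega}+\psi(\hat\Delta)$. This gives $U\le CR\hat\rho\le C\Lambda^{-\eta}(S+1)$.
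\end{itemize}
In both cases $\log(L+2)=o(\nu)$ and $D^d\le C\nu\log^d\Lambda$. Therefore
\[
H(U)\le C\Lambda^{-\eta/2}(\log\Lambda)(S+\nu)+o(\nu)=o(1)(S+\nu).
\]
It follows that $\epsilon\cdot h\le(|h|_2+2)W$ w.h.p., where
\[
W=\sigma(1+4\eta)^{d/2}\sqrt\nu+o_P(1)\sqrt{S+\nu}.
\]
Substituting in (\ref{gain2}) and completing the square,
\[
(|h|_2-W)^2+S\le\sigma^2\big[(1+4\eta)^d-(1-\eta)^d\big]\nu+o_P(1)(S+\nu).
\]
Hence $S=O_P(\nu)$, and w.h.p.\ $\big||h|_2-\sigma\sqrt\nu\big|\le C\sqrt{\eta\nu}$ with $C$ independent of $\eta$. Since $\eta$ is arbitrary, (i) follows.
\end{proof}

\section{An example}
The first tanh experiment in \cite{SL} has a uniform design on $[-2,2]$, Gaussian errors and a regression function with two hidden units. For $d=1$, $r_0=2$ and $\lambda_n=n^{-a}$, Theorems \ref{T:recover} and \ref{T:limit} give the following limits. These values are theoretical, and no simulation was run.
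\begin{center}
\begin{tabular}{lcccc}
\hline
Range of $a$ & $(\frac12,\frac34)$ & $(\frac34,\frac78)$ & $(\frac78,\frac{11}{12})$ & $(\frac{11}{12},\frac{15}{16})$\\
\hline
Degrees of freedom & 7 & 8 & 10 & 12\\
Nonzero hidden units & 2 & 3 & 4 to 8 & 5 to 12\\
Order of $\hat\rho$ & 0 & $n^{-1/4}$ & $n^{-1/8}$ & $n^{-1/12}$\\
\hline
\end{tabular}
\end{center}
The choice $\lambda_n=10/n$ made in \cite{SL} lies below every threshold. With this choice the global minimizer does not recover the two-unit network. If $r_n/\log n\to\infty$, its squared error has order $\log n/n$ by Theorem \ref{T:end}. The experiment itself uses gradient descent at fixed widths, so it is not a direct test of these limits.

\section{Conclusion}
The $\ell_1$ penalty removes all redundant tanh units precisely when $\lambda_n\gg n^{-3/4}$, however wide the fitted network is. Below this level the surviving extra units act together as a polynomial regression whose degree is set by $\lambda_n$. Between thresholds the reduction in the residual sum of squares has a chi-squared limit despite unidentifiability. Its degrees of freedom exceed the number of parameters of the minimal network by $N_k-1$, which a test based on the penalized fit must take into account.

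The results concern global minimizers, a fixed input dimension and a regression function that is exactly a finite network. The higher thresholds are close together and will separate only at very large sample sizes. For $k\ge3$ we have found the number of extra units only up to a factor depending on $d$. Its exact value, and the corresponding thresholds for deep networks, remain open.

\end{document}
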